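# Polylogarithmic-cost algorithms for the Laplace equation with Robin boundary condition in piecewise analytic planar domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the Laplace equation with a Robin condition of impedance $Z$ on part of the boundary and a Neumann condition on the rest. The domain is a fixed planar Lipschitz domain, either bounded or a local perturbation of the half-plane. Its boundary consists of finitely many analytic arcs that can be evaluated in polynomial time. The solutions carry surface waves of length about $2\pi/|Z|$, and we prove that these waves need not be resolved. For $2^{-p}\le \operatorname{Im}Z\le\operatorname{Re}Z\le 2^p$, the interactions of $N$ charges through the Green's function of the whole domain are computed to $p$ bits in $Np^{O(1)}$ bit operations, provided the charges lie at $O(p)$-bit points at least $2^{-p}$ from the boundary. The same holds for real $Z\in(0,2^p]$ at distance at least $2^{-p}$ from the eigenvalues in the bounded case, and outside a set of measure at most $2^{-p}$ in the unbounded case. For bounded domains, the $k$-th Steklov or sloshing eigenvalue is computed to $p$ bits in $(p+\log k)^{O(1)}$ bit operations. The algorithms rest on a structure theorem: up to an error $2^{-p}$, the boundary solution operator is that of a flat boundary plus a correction of rank $O(p^2)$ that does not depend on $Z$.

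## 1 Introduction

The Laplace equation with the Robin condition $\partial u/\partial\boldsymbol n=Zu$ is the basic model of linear time-harmonic water waves [1]. The impedance $Z$ is proportional to the square of the frequency, and rigid bodies contribute Neumann conditions. In a bounded domain, the values of $Z$ that admit nontrivial solutions are the Steklov or sloshing eigenvalues. For large $Z$ these are high-frequency problems. Short waves run along the Robin boundary, reflect at corners and waterlines, and may be trapped between bodies [2].

Such problems are commonly solved by boundary integral equations, accelerated by the fast multipole method (FMM) [3]. Hein, Durán and Nédélec [4] found a closed form of the half-plane Green's function, and an FMM-based boundary element method was built on it in [5]. Xiang, Wang, Zhang and Cai [6] recently derived an $O(N)$ FMM from its Sommerfeld-type integral and proved exponential convergence. Their key estimate [6, Lemma 3.2] applies to expansion orders $n\ge e|Z||\boldsymbol r|$, so the guaranteed order grows with the impedance. They leave the simulation of water waves with this FMM to future work. Related methods include complex scaling [7], a wideband FMM for the Helmholtz equation in the half-plane [8], and direct solvers for elongated scatterers [9]. Any discretization that resolves the waves on an arc of Robin boundary needs at least of order $|Z|$ unknowns.

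Much weaker dependence on the frequency is known in special situations. In acoustics, hybrid numerical-asymptotic methods achieve it for an impedance half-plane, for convex obstacles and for a class of nonconvex polygons [10–12]. Short-wave asymptotics for floating bodies go back to Ursell [13]. For an analytic boundary without corners, the Steklov eigenvalues are exponentially close to those of a union of discs [14]. Corners change this picture. Levitin, Parnovski, Polterovich and Sher [15] approximate the $k$-th eigenvalue of a curvilinear polygon with angles less than $\pi$ with an error $O(k^{-\delta})$. Galkowski, Malagutti and Wang [16] describe the high spectrum of curvilinear polygons through scattering at the vertices. These results are asymptotic, and an error $O(k^{-\delta})$ gives $p$ bits only when $k$ is exponentially large in $p$. We know of no algorithm for general domains with corners whose cost is polynomial in both the number of digits and the logarithm of the frequency.

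In this article, we give such algorithms. The geometry is fixed, Lipschitz, piecewise analytic and computable in polynomial time. It may have reentrant corners, curved Robin boundaries, several floating or submerged bodies, and trapped waves.

- With a loss that may be exponentially small, the $N$-body problem for the Green's function *of the perturbed domain* is solved in $Np^{O(1)}$ bit operations. Here $p$ bounds $\log|Z|$, $\log(1/\operatorname{Im}Z)$ and the precision of the input and output (Theorem 2.1).
- Without loss, the same holds outside a small set of frequencies (Theorem 2.2).
- In a bounded domain, the $k$-th eigenvalue is computed, with its correct index, in $(p+\log k)^{O(1)}$ bit operations (Theorem 2.3).

The idea is to cut the Robin boundary at its vertices and lay the pieces end to end on a line or a circle. We prove that this changes the boundary solution operator only by rank $O(p^2)$, up to an error $2^{-p}$ in operator norm (Theorem 2.4). All the oscillation is then carried by the flat Green's function studied in [4, 6], or by its periodic version. All the geometry is carried by one small matrix, which is computed from a non-oscillatory problem.

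Several tools in the proofs are classical: reflection across a Robin boundary [17], finite-rank perturbation methods and inertia formulas for eigenvalues [18, 19], the partition of unity method [20], and the selection of interpolation nodes by maximal volume [21]. Excluding a small set of frequencies to deal with trapping follows an idea of Lafontaine, Spence and Wunsch [22], although the argument here is different.

The rest of the paper is organized as follows. Section 2 states the results and presents the algorithms. Their error and complexity are analyzed in Section 3. Section 4 gives examples and Section 5 concludes. The appendices prove the structure theorem and a lemma on the non-oscillatory problem.

## 2 Fast algorithms for the Laplace equation in piecewise analytic domains

In this section, we first define the Green's function and state the main results. We then reduce the problem to a flat boundary and describe the algorithms.

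### 2.1 The Green's function and the main results

We identify $\mathbb R^2$ with $\mathbb C$. The geometry $(\Omega,\Gamma)$ satisfies the following assumptions throughout.

- **(G1)** $\Omega$ is a connected Lipschitz domain. Either it is bounded (*case B*), or it coincides with the upper half-plane outside a disc (*case H*).
- **(G2)** $\partial\Omega$ is a union of finitely many *sides* $\gamma_j(I_j)$, which meet only at their endpoints. Each $I_j$ is a closed interval. The map $\gamma_j$ is injective on $I_j$ and holomorphic near it, $\gamma_j'\neq0$, and $\Omega$ lies to the left. The Robin boundary $\Gamma$ is a nonempty union of sides. In case H the two unbounded sides belong to $\Gamma$ and have $\gamma_j'=1$.
- **(G3)** The finite endpoints of the $I_j$ and their images can be evaluated to $p$ bits in time polynomial in $p$. So can $\gamma_j$ on a fixed complex neighborhood of each bounded $I_j$.

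We drop the index $j$ and let $V$ be the set of endpoints of the sides. Constants $c,C$, the notation $O(\cdot)$ and the polynomials $\operatorname{poly}(\cdot)$ depend only on the geometry.

Boundary integrals are taken with respect to the parameter $s$, and we put $\partial_\nu=|\gamma'|\,\partial/\partial\boldsymbol n$, where $\boldsymbol n$ is the outward normal. For the arclength parameter, $\partial_\nu u=Zu$ is the usual Robin condition. Other parameters give the variable impedance $Z/|\gamma'|$.

Let $\mathcal H$ be the Hilbert space of functions with finite energy

$$E(u)=\int_\Omega|\nabla u|^2+\int_\Gamma|u|^2\,ds .$$

Fix a rational point $\boldsymbol r_*\notin\overline\Omega$ and put

$$\ell_{\boldsymbol r'}(\boldsymbol r)=-\frac1{2\pi}\ln\frac{|\boldsymbol r-\boldsymbol r'|}{|\boldsymbol r-\boldsymbol r_*|}.$$

For $\operatorname{Im}Z>0$, the Green's function is defined by

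$$-\Delta G_Z(\cdot,\boldsymbol r')=\delta_{\boldsymbol r'}\ \text{ in }\Omega,\qquad(\partial_\nu-Z1_\Gamma)G_Z=0\ \text{ on }\partial\Omega,\qquad G_Z(\cdot,\boldsymbol r')-\ell_{\boldsymbol r'}\in\mathcal H. \tag{2.1}$$

For real $Z$ we use the limiting absorption principle, $G_Z=\lim_{\varepsilon\downarrow0}G_{Z+\mathrm i\varepsilon}$, whenever the limit exists. In case B, we denote by $0=\sigma_0<\sigma_1\le\cdots$ the eigenvalues, with multiplicity, of

$$\Delta u=0\ \text{ in }\Omega,\qquad\partial_\nu u=\sigma1_\Gamma u\ \text{ on }\partial\Omega .$$

A point $\boldsymbol r\in\Omega$ is *$p$-admissible* if its coordinates are integer multiples of $2^{-p}$, $|\boldsymbol r|\le2^p$ and $\operatorname{dist}(\boldsymbol r,\partial\Omega)\ge2^{-p}$. There are at most $2^{4p+4}$ such points, and they remain admissible when $p$ increases. Given distinct $p$-admissible points $\boldsymbol r_1,\dots,\boldsymbol r_N$ and charges with $|Q_j|\le1$, we want the potentials

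$$\Phi(\boldsymbol r_i)=\sum_{j\ne i}Q_jG_Z(\boldsymbol r_i,\boldsymbol r_j),\qquad i=1,\dots,N. \tag{2.2}$$

All algorithms are deterministic and may read binary digits of $Z$ and $Q_j$.

**Theorem 2.1.** *Assume (G1)–(G3) and $2^{-p}\le\operatorname{Im}Z\le\operatorname{Re}Z\le2^p$. Then all the potentials (2.2) can be computed with absolute error at most $2^{-p}$ in $N\operatorname{poly}(p)$ bit operations.*

**Theorem 2.2.** *Assume (G1)–(G3). For real $Z\in(0,2^p]\setminus\mathcal E_p$, the potentials (2.2) exist and can be computed with absolute error at most $2^{-p}$ in $N\operatorname{poly}(p)$ bit operations. In case B, $\mathcal E_p=\{Z:\min_k|Z-\sigma_k|<2^{-p}\}$. In case H, $\mathcal E_p$ has Lebesgue measure at most $2^{-p}$ and depends only on the geometry and $p$.*

**Theorem 2.3.** *Assume (G1)–(G3) and that $\Omega$ is bounded. Given integers $k,p\ge1$, the eigenvalue $\sigma_k$ can be computed with absolute error at most $2^{-p}$ in $\operatorname{poly}(p+\log k)$ bit operations.*

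*Remark 2.1.* Theorem 2.3 needs no assumption on multiplicities or gaps. In case H, Theorem 2.2 must exclude any frequency at which a mode is trapped, because $G_{Z+\mathrm i\varepsilon}$ blows up there. We do not give a test for membership in $\mathcal E_p$ in this case. By the Borel–Cantelli lemma, almost every $Z>0$ lies outside $\mathcal E_p$ for all large $p$.

### 2.2 Reduction to a flat boundary

For $f\in L^2(\partial\Omega)$, let $Sf\in\mathcal H$ be the weak solution of the coercive problem

$$\Delta u=0\ \text{ in }\Omega,\qquad(\partial_\nu+1_\Gamma)u=f\ \text{ on }\partial\Omega . \tag{2.3}$$

For $f\in L^2(\Gamma)$, extended by zero, put $Tf=Sf|_\Gamma$. Since $\langle Tf,f\rangle=E(Sf)\ge\|Tf\|^2$, the operator $T$ is self-adjoint and $0\le T\le1$. In case B it is compact, with eigenvalues $\mu_k=1/(1+\sigma_k)$.

The Green's function of (2.3) is

$$g(\cdot,\boldsymbol r')=\ell_{\boldsymbol r'}-Sf_{\boldsymbol r'},\qquad f_{\boldsymbol r'}=(\partial_\nu+1_\Gamma)\ell_{\boldsymbol r'}. \tag{2.4}$$

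Write $g_{\boldsymbol r'}\in L^2(\Gamma)$ for its trace. Green's identity gives $Sf(\boldsymbol r)=\langle f,g_{\boldsymbol r}\rangle$ for $f\in L^2(\Gamma)$. Problem (2.1) is equivalent to $G_Z=g+(1+Z)S(G_Z|_\Gamma)$. It therefore has a unique solution, with $G_Z|_\Gamma=(I-(1+Z)T)^{-1}g_{\boldsymbol r'}$, and

$$G_Z(\boldsymbol r,\boldsymbol r')=g(\boldsymbol r,\boldsymbol r')-\big\langle(T-\lambda)^{-1}g_{\boldsymbol r'},g_{\boldsymbol r}\big\rangle,\qquad\lambda=\frac1{1+Z}. \tag{2.5}$$

Now translate the parameter intervals of the sides of $\Gamma$ so that they lie end to end. The bounded ones may be taken in any order. This identifies $L^2(\Gamma)$ with $L^2(X)$, where $X=\mathbb R$ in case H and $X=\mathbb R/L\mathbb Z$ in case B, with $L=\int_\Gamma ds$. Put $D=-\mathrm i\,d/ds$. On the flat domain $\{(s,t):s\in X,\ t>0\}$, the analogues of $S$ and $T$ are

$$S_0f=e^{-t|D|}(1+|D|)^{-1}f,\qquad T_0=(1+|D|)^{-1}.$$

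A direct calculation gives

$$(T_0-\lambda)^{-1}=-(1+Z)-(1+Z)^2(|D|-Z)^{-1}. \tag{2.6}$$

For $X=\mathbb R$, the kernel of $(|D|-Z)^{-1}$ is the Sommerfeld-type integral of [6] with both points on the boundary.

To compare $T$ with $T_0$, we use three constructions. For a finite set $\Sigma\supset V$, write $\rho_\Sigma=\operatorname{dist}(\cdot,\Sigma)$.

- **Charts.** Let $\Box(s,a)\subset\mathbb C$ be the open square of half-width $a$ centered at the real point $s$, and let $\Box^+(s,a)$ be its open upper half. Since $\partial\Omega$ has no cusps, there is $c_0\in(0,1)$ with the following properties whenever $a\le c_0\rho_\Sigma(\gamma(s))$. The map $\gamma$ is holomorphic on $\Box(s,a)$ and satisfies $|\gamma'-\gamma'(s)|\le|\gamma'(s)|/2$, so it is uniformly bi-Lipschitz. It maps $\Box^+(s,a)$ into $\Omega$ and the rest of the square outside $\Omega$. The image stays at distance at least $\rho_\Sigma(\gamma(s))/2$ from $\Sigma$.

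- **Graded meshes.** On each side, take the maximal dyadic parameter intervals $J$ with $|J|\le\frac{c_0}2\min_J\rho_\Sigma\circ\gamma$. Let $\mathcal M(\Sigma,n)$ consist of those with $2^{-n}\le|J|\le2^n$. There are $O(n|\Sigma|)$ of them, and $|J|$ is comparable to $\rho_\Sigma$ on $\gamma(J)$. At every uncovered boundary point, $\rho_\Sigma\le C2^{-n}$ or $\rho_\Sigma\ge2^n$.

- **Piecewise polynomials.** A function on $\partial\Omega$ or $X$ has *size $q$* if it is a polynomial in $s$ of degree at most $q$ on each of at most $q$ disjoint dyadic intervals, vanishes elsewhere, and has $L^2$ norm at most $2^q$. The intervals must lie in $[-2^q,2^q]$ and have length at least $2^{-q}$.

Here and below, distances need only be compared up to a factor close to one, which takes polynomial time.

The key ingredient is the following theorem, which is proved in Appendix A.

**Theorem 2.4.** *Assume (G1) and (G2), and let $K=T-T_0$. Let $P_n$ be the orthogonal projection onto the piecewise polynomials of degree at most $n$ supported on the intervals of $\mathcal M(V,n)$ in $\Gamma$. Then $\operatorname{rank}P_n=O(n^2)$ and*

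$$\|K-P_nKP_n\|_{L^2\to L^2}\le C2^{-n/4}. \tag{2.7}$$

We also need to compute with $T$ and with the flat resolvent. The first task involves no large impedance, and the next lemma is proved in Appendix B.

**Lemma 2.1.** *Let $f$ be a piecewise polynomial of size $q$ on $\partial\Omega$. In $\operatorname{poly}(p+q)$ bit operations one can compute a piecewise polynomial of size $\operatorname{poly}(p+q)$ within $2^{-p}$ of $Sf|_\Gamma$ in $L^2(\Gamma)$. At the same cost one can compute $Sf(\boldsymbol r)$ within $2^{-p}$ at any $q$-admissible point $\boldsymbol r$.*

**Lemma 2.2.** *Let $\varphi,\psi$ be piecewise polynomials of size $q$ on $X$. Suppose that $0\le\operatorname{Im}Z\le\operatorname{Re}Z\le2^q$ and that $Z$ is at distance at least $2^{-q}$ from the spectrum of $|D|$. Then $\langle(|D|-Z)^{-1}\varphi,\psi\rangle$ and $\langle T_0\varphi,\psi\rangle$ can be computed within $2^{-p}$ in $\operatorname{poly}(p+q)$ bit operations.*

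*Proof.* We have

$$\frac1{|\xi|-Z}=\frac{2Z}{\xi^2-Z^2}+\frac1{|\xi|+Z},\qquad\frac1{|\xi|+Z}=\frac2\pi\int_0^\infty\frac{\tau^2\,d\tau}{(\tau^2+Z^2)(\tau^2+\xi^2)}. \tag{2.8}$$

The second formula with $Z=1$ also represents $T_0$. Thus we need $h(\tau)=\langle(D^2+\tau^2)^{-1}\varphi,\psi\rangle$ for $\tau=-\mathrm iZ$ and for $\tau>0$. The convolution kernel of $(D^2+\tau^2)^{-1}$ is

$$\frac{e^{-\tau|s|}}{2\tau}\ \text{ on }\mathbb R,\qquad\frac{e^{-\tau|s|}+e^{-\tau(L-|s|)}}{2\tau(1-e^{-\tau L})}\ \text{ on }\mathbb R/L\mathbb Z\quad(|s|\le L).$$

Integration by parts expresses $h(\tau)$ through polynomially many powers of $1/\tau$ and exponentials of modulus at most one. For $\tau=-\mathrm iZ$ and for $2^{-n}\le\tau\le2^n$, all terms and all reciprocals of denominators are at most $2^{\operatorname{poly}(n+q)}$. Hence $h(\tau)$ is computable in polynomial time.

In the sector $|\arg\tau|\le\pi/8$, the integrand $\tau^2h(\tau)/(\tau^2+Z^2)$ is holomorphic and bounded by $C\|\varphi\|\|\psi\|/(|\tau|^2+|Z|^2)$. Also $|Z|\ge2^{-q}$. We may therefore truncate the integral to $[2^{-n},2^n]$ with $n=O(p+q)$ and use Gaussian quadrature with $O(p+q)$ nodes on each interval $[2^l,2^{l+1}]$. ∎

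### 2.3 The algorithms

The algorithms are assembled from four operations.

- **Geometry matrix.** Let $\varphi_1,\dots,\varphi_d$, with $d=O(n^2)$, be the real orthonormal Legendre basis of the range of $P_n$. Let $U=[\varphi_1,\dots,\varphi_d]:\mathbb C^d\to L^2(X)$. By Lemmas 2.1 and 2.2, in $\operatorname{poly}(n)$ operations we find a rational symmetric matrix $A$ with $\|A-U^*KU\|\le2^{-n}$. We may take $A$ invertible, by adding one of $d+1$ tiny multiples of the identity. Then $\|A\|\le2$, and Theorem 2.4 gives

$$T_n:=T_0+UAU^*,\qquad\|T-T_n\|\le C2^{-n/4}. \tag{2.9}$$

- **Evaluation of the Green's function.** Append to $U$ two columns, namely piecewise polynomial approximations $\tilde g_{\boldsymbol r},\tilde g_{\boldsymbol r'}$ of $g_{\boldsymbol r},g_{\boldsymbol r'}$. Pad $A$ with zeros, so that $T_n$ is unchanged. Put

$$M_0(\lambda)=U^*(T_0-\lambda)^{-1}U,\qquad M(\lambda)=U^*(T_n-\lambda)^{-1}U.$$

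  The resolvent identity gives $M=M_0-M_0AM=M_0-MAM_0$. Hence

$$(I+M_0A)^{-1}=I-MA,\quad(I+AM_0)^{-1}=I-AM,\quad M=(I+M_0A)^{-1}M_0=M_0(I+AM_0)^{-1}. \tag{2.10}$$

  One entry of $M$ approximates the last term of (2.5).

- **Skeletons.** For a dyadic box $B$ containing targets, we select $O(p)$ of them, the *skeleton* $\mathcal S_B$, and coefficients $|\beta_{il}|\le2$ such that

$$G_Z(\boldsymbol r_i,\boldsymbol r')\approx\sum_{l\in\mathcal S_B}\beta_{il}\,G_Z(\boldsymbol r_l,\boldsymbol r'),\qquad\boldsymbol r_i\in B. \tag{2.11}$$

  This holds whenever $B$ is *separated* from $\boldsymbol r'$, meaning that $\operatorname{dist}(B,V\cup\{\boldsymbol r'\})\ge\kappa\operatorname{side}(B)$. Here $\kappa$ is a large constant. The construction is given in Lemma 3.2.

- **Eigenvalue count.** In case B, use the unpadded $U$ and $A$. Let $n_\pm$ denote the numbers of positive and negative eigenvalues. For real $Z>0$ outside $(2\pi/L)\mathbb Z$, let $\widetilde M$ be a rational symmetric approximation of $M_0(\lambda)$, and compute

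$$\mathcal N(Z)=2\Big\lfloor\frac{ZL}{2\pi}\Big\rfloor+1+n_-(A^{-1}+\widetilde M)-n_-(A). \tag{2.12}$$

**Algorithm 1** (the potentials $\Phi(\boldsymbol r_i)$).

1. Compute $A$ with $n=O(p)$.
2. Sort the points into half-open dyadic boxes with sides between $c2^{-p}$ and $C2^p$. Compute a skeleton for each nonempty box with $\operatorname{dist}(B,V)\ge\kappa\operatorname{side}(B)$.
3. For each source $\boldsymbol r_j$ and each nonempty maximal box $B$ separated from it, add $Q_jG_Z(\boldsymbol r_l,\boldsymbol r_j)$ to an accumulator $\phi_{B,l}$, for all $l\in\mathcal S_B$. Evaluate $G_Z$ by (2.5) and (2.10).
4. Return $\sum_{B\ni\boldsymbol r_i}\sum_{l\in\mathcal S_B}\beta_{il}\phi_{B,l}$ for each $i$.

**Algorithm 2** (the eigenvalue $\sigma_k$).

1. Compute $A$ with $n=O(p+\log k)$.
2. Locate $\mu_k$ by binary search in $\lambda=1/(1+Z)$, using the test $\mathcal N(Z)\ge k+1$.
3. Return $1/\mu_k-1$.

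## 3 Error and complexity analysis

In this section, we prove Theorems 2.1–2.3. We use the standard fact that inverses and determinants of rational matrices, and the inertia of rational symmetric matrices, can be computed exactly in polynomial time. We begin with a single value of the Green's function.

**Lemma 3.1.** *Let $Z$ be as in Theorem 2.1 and let $\boldsymbol r\ne\boldsymbol r'$ be $p$-admissible. Then $G_Z(\boldsymbol r,\boldsymbol r')$ can be computed within $2^{-p}$ in $\operatorname{poly}(p)$ bit operations.*

*Proof.* On $\partial\Omega$, the functions $\ell_{\boldsymbol r'}$ and $f_{\boldsymbol r'}$ are bounded by $2^{O(p)}/(1+|s|)$. Hence $\|g_{\boldsymbol r'}\|\le2^{O(p)}$.

Take $\Sigma=V\cup\{\boldsymbol r',\boldsymbol r_*\}$. The function $\ell_{\boldsymbol r'}\circ\gamma$ is harmonic in the chart around each interval of $\mathcal M(\Sigma,n')$. For $n'=O(n+p)$, Taylor polynomials of degree $O(n')$ on these intervals therefore approximate $\ell_{\boldsymbol r'}$ and $f_{\boldsymbol r'}$ within $2^{-n-Cp}$ in $L^2(\partial\Omega)$. By the mean value property, evaluation of $Sf$ at $\boldsymbol r$ is a functional of $f$ with norm $2^{O(p)}$. Thus (2.4) and Lemma 2.1 produce $g(\boldsymbol r,\boldsymbol r')$, $\tilde g_{\boldsymbol r'}$ and $\tilde g_{\boldsymbol r}$ with errors at most $2^{-n}$, in $\operatorname{poly}(n+p)$ operations.

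We have $|\operatorname{Im}\lambda|\ge2^{-3p-4}$, so the resolvents of the self-adjoint operators $T,T_n,T_0$ at $\lambda$ have norm $2^{O(p)}$. By (2.9),

$$\big|\langle(T-\lambda)^{-1}g_{\boldsymbol r'},g_{\boldsymbol r}\rangle-\langle(T_n-\lambda)^{-1}\tilde g_{\boldsymbol r'},\tilde g_{\boldsymbol r}\rangle\big|\le2^{O(p)-n/4}.$$

Take $n=Cp$. The matrix $M_0$ is computed by (2.6) and Lemma 2.2. By (2.10), both $I+M_0A$ and its inverse have norm $2^{O(p)}$. It therefore suffices to round $M_0$ to $O(p)$ bits and solve for $M$ exactly. ∎

The next lemma shows that, in each box, two surface waves account for all the oscillation.

**Lemma 3.2.** *Let $Z$ be as in Theorem 2.1 and let $\kappa$ be a sufficiently large constant. Let $B$ be a box for which step 2 of Algorithm 1 requires a skeleton, and let it contain $N_B$ targets. In $N_B\operatorname{poly}(m+p)$ bit operations one can find a skeleton of at most $2m+3$ targets and coefficients $|\beta_{il}|\le2$ with the following property. The error in (2.11) is at most $m^22^{O(p)-m}$ for every $p$-admissible $\boldsymbol r'$ from which $B$ is separated.*

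*Proof.* Let $B$ have side $h$ and center $z_c$, and put $u=G_Z(\cdot,\boldsymbol r')$. By the derivation of (2.5) and the bounds in Lemma 3.1, $E(u-\ell_{\boldsymbol r'})\le2^{O(p)}$. So the $H^1$ norm of $u$ is $2^{O(p)}$ on the regions used below.

We first construct vectors $\boldsymbol b_i\in\mathbb C^{2m+3}$, independent of $\boldsymbol r'$ and with entries of modulus at most $2$, such that

$$u(\boldsymbol r_i)=\boldsymbol\alpha\cdot\boldsymbol b_i+O(2^{Cp-m})\quad(\boldsymbol r_i\in B),\qquad|\boldsymbol\alpha|_\infty\le2^{O(p)}. \tag{3.1}$$

If $\operatorname{dist}(z_c,\partial\Omega)\ge3h$, then $u$ is harmonic in the disc of radius $3h$ about $z_c$. We take the values of $((z-z_c)/h)^l$, $0\le l\le m$, and of their conjugates.

Otherwise, choose a boundary point within $4h$ of $z_c$, and translate the parameter so that this point is $\gamma(0)$. Use the chart $\Box=\Box(0,a)$ with $a=c_0(\kappa-4)h$. For large $\kappa$, the targets in $B$ are images of points $\zeta_i\in\Box^+$ with $|\zeta_i|<a/4$. These points are computed by a contracting fixed point iteration.

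Write $u(\gamma(\zeta))=F(\zeta)+H(\bar\zeta)$, where $F$ and $H$ are holomorphic in the upper and lower halves of $\Box$, and $F$ has mean zero. Both have $H^1$ norm $2^{O(p)}$, and both are smooth up to the real axis by elliptic regularity. On the axis, the Robin condition reads

$$F'-\mathrm iZF=H'+\mathrm iZH .$$

The two sides therefore define one holomorphic function $W$ on $\Box$. Its $L^2$ norm is $2^{O(p)}$, so $|W|\le2^{O(p)}$ for $|\zeta|\le a/2$. Put

$$\zeta_*=-\frac{\mathrm ia\bar Z}{2|Z|},\qquad F_0(\zeta)=\int_{\zeta_*}^\zeta e^{\mathrm iZ(\zeta-\tau)}W(\tau)\,d\tau,\qquad H_0(\zeta)=\int_{-\zeta_*}^\zeta e^{-\mathrm iZ(\zeta-\tau)}W(\tau)\,d\tau ,$$

with integration along segments. For $|\zeta|\le a/2$ we have $\operatorname{Im}(Z(\zeta-\zeta_*))\ge0\ge\operatorname{Im}(Z(\zeta+\zeta_*))$, so both exponentials have modulus at most one. Thus $F_0$ and $H_0$ are holomorphic and bounded by $2^{O(p)}$ on this whole disc. They solve the same first-order equations as $F$ and $H$, so

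$$F(\zeta)-F_0(\zeta)=\alpha_+e^{\mathrm iZ\zeta},\qquad H(\bar\zeta)-H_0(\bar\zeta)=\alpha_-e^{-\mathrm iZ\bar\zeta}.$$

Let $\boldsymbol b_i$ consist of $(4\zeta_i/a)^l$ for $0\le l\le m$, their conjugates, and the two exponentials. Divide each exponential by its value at a target where its modulus is maximal up to a factor $2$. Targets lie at least $2^{-p}$ from the boundary, so $|F(\zeta_i)|$ and $|H(\bar\zeta_i)|$ are $2^{O(p)}$ by the mean value property. This bounds the coefficients of the normalized exponentials. Taylor expansion of $F_0$ and $H_0$ now gives (3.1).

Round the $\boldsymbol b_i$ to accuracy $2^{-m}$, and add to the list the coordinate vectors multiplied by $2^{-m}$. Start with these added vectors as a basis. Whenever replacing a basis vector by some $\boldsymbol b_i$ more than doubles the modulus of the determinant, make the replacement. By Hadamard's inequality there are $O(m^2)$ replacements, and each search costs $N_B\operatorname{poly}(m)$.

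At termination, Cramer's rule expresses each $\boldsymbol b_i$ in the basis with coefficients of modulus at most $2$. Dropping the added vectors changes each entry by at most $2^{1-m}$. The remaining basis vectors define the skeleton, and (3.1) gives the error bound. ∎

*Proof of Theorem 2.1.* Fix a source $\boldsymbol r_j$ and let $\Sigma=V\cup\{\boldsymbol r_j\}$. Every other point $\boldsymbol r_i$ lies in exactly one maximal box separated from $\boldsymbol r_j$. The side $h$ of this box satisfies

$$\kappa h\le\rho_\Sigma(\boldsymbol r_i)\le(2\kappa+3)h,\qquad 2^{-p}\le\rho_\Sigma(\boldsymbol r_i)\le2^{p+1}.$$

There are $O(1)$ maximal boxes of each size. So each source visits $O(p)$ boxes, and each term of (2.2) is counted exactly once. Each target also lies in $O(p)$ boxes.

Apply Lemma 3.2 with $m=Cp$, and Lemma 3.1 with $Cp$ in place of $p$. Since $N\le2^{4p+4}$, the total error is at most $2^{-p}$ when $C$ is large. Each step of Algorithm 1 costs $N\operatorname{poly}(p)$. ∎

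For the lossless problem in case H, we need a rate in the limiting absorption principle. For real $Z>0$ and $\lambda=1/(1+Z)$, define $Z_\eta$ by $1/(1+Z_\eta)=\lambda-\mathrm i\eta$.

**Lemma 3.3.** *In case H, for $q\ge p$ there is $\eta=2^{-\operatorname{poly}(q)}$ with the following property. For any $p$-admissible $\boldsymbol r\ne\boldsymbol r'$, the limit $G_Z(\boldsymbol r,\boldsymbol r')$ exists and satisfies*

$$|G_Z(\boldsymbol r,\boldsymbol r')-G_{Z_\eta}(\boldsymbol r,\boldsymbol r')|\le2^{-q}$$

*for all $Z\in[2^{-p-1},2^p]$ outside a set of measure at most $2^{-q}$.*

*Proof.* We use two classical facts about the Cauchy transform of a finite complex measure $\mu$ on $\mathbb R$ [23]. It has nontangential limits almost everywhere. On each horizontal line, its modulus exceeds $a$ on a set of measure at most $C\|\mu\|/a$. By the spectral theorem, every self-adjoint operator $Y$ therefore satisfies

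$$\int_0^1\big|\langle(Y-\lambda+\mathrm i\eta)^{-1}f_1,f_2\rangle\big|^{1/2}d\lambda\le C(\|f_1\|\|f_2\|)^{1/2},\qquad\eta>0. \tag{3.2}$$

Let $\Lambda\subset(0,1)$ be the interval of $\lambda$ corresponding to $2^{-p-1}\le Z\le2^p$. Put $[F]=\int_\Lambda|F|^{1/4}d\lambda$, which is subadditive in $F$. With $\tilde g_{\boldsymbol r},\tilde g_{\boldsymbol r'}$ accurate to $2^{-n}$, set

$$F_\eta=\langle(T-\lambda+\mathrm i\eta)^{-1}g_{\boldsymbol r'},g_{\boldsymbol r}\rangle,\qquad\widetilde F_\eta=\langle(T_n-\lambda+\mathrm i\eta)^{-1}\tilde g_{\boldsymbol r'},\tilde g_{\boldsymbol r}\rangle .$$

We first compare these two functions, uniformly in $\eta$. Write $T-T_n=\sum_le_l\langle\cdot,\psi_l\rangle\psi_l$ with orthonormal $\psi_l$ and $|e_l|$ nonincreasing. By (2.9), $|e_l|\le C2^{-n/4}$. Applying Theorem 2.4 with any $m\ge n$ gives $|e_l|\le C2^{-m/4}$ for $l>Cm^2$. Hence

$$\sum_l|e_l|^{1/4}\le Cn^22^{-n/16}.$$

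The resolvents $R$ and $R_n$ of $T$ and $T_n$ at $\lambda-\mathrm i\eta$ satisfy

$$\langle(R-R_n)f_1,f_2\rangle=-\sum_le_l\langle R_nf_1,\psi_l\rangle\langle R\psi_l,f_2\rangle .$$

Apply the Cauchy–Schwarz inequality and (3.2) to each term. Estimate (3.2) also controls the replacement of $g$ by $\tilde g$. We obtain

$$[F_\eta-\widetilde F_\eta]\le n^22^{O(p)-n/16}\qquad\text{for all }\eta>0. \tag{3.3}$$

Next let $0<\eta'<\eta\le2^{-Cp}$. Mark matrices at $\lambda-\mathrm i\eta'$ by a prime, and leave those at $\lambda-\mathrm i\eta$ unmarked. From (2.10),

$$M-M'=(I-MA)(M_0-M_0')(I-AM'). \tag{3.4}$$

By (2.8), $(|D|-Z)^{-1}$ is the sum of $(|D|+Z)^{-1}$ and convolution with $\mathrm ie^{\mathrm iZ|s|}$. For $\operatorname{Im}Z\ge0$, the $Z$-derivative of the first has norm at most $(\operatorname{Re}Z)^{-2}$, and that of the kernel is at most $|s|$. The columns of $U$ have size $\operatorname{poly}(n+p)$. So (2.6) gives $\|M_0-M_0'\|\le2^{\operatorname{poly}(n+p)}\eta$ on $\Lambda$. Applying Cauchy–Schwarz and (3.2) to the entries of the outer factors in (3.4), we get

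$$[\widetilde F_\eta-\widetilde F_{\eta'}]\le2^{\operatorname{poly}(n+p)}\eta^{1/4}. \tag{3.5}$$

Combine (3.3) and (3.5), and let $\eta'\to0$. By Fatou's lemma, the boundary value $F_0$ satisfies

$$[F_\eta-F_0]\le n^22^{O(p)-n/16}+2^{\operatorname{poly}(n+p)}\eta^{1/4}.$$

Choose first $n=Cq$ and then $\eta=2^{-\operatorname{poly}(q)}$ so that the right side is at most $2^{-6q}$. Since $|dZ/d\lambda|\le2^{2p+2}$, Chebyshev's inequality shows that $|F_\eta-F_0|\le2^{-q}$ outside a set of $Z$ of measure at most $2^{-q}$. Finally, $1/(1+Z+\mathrm i\varepsilon)$ tends to $\lambda$ nontangentially, so (2.5) completes the proof. ∎

*Proof of Theorem 2.2.* In case B, if $Z\notin\mathcal E_p$, then $Z\ge2^{-p}$ and $\lambda$ is at distance at least $2^{-O(p)}$ from the spectrum of $T$. By (2.5), $|G_Z-G_{Z+\mathrm i\varepsilon}|\le2^{O(p)}\varepsilon$ at admissible points. We apply Theorem 2.1 with $\varepsilon=2^{-Cp}$ and $Cp$ in place of $p$.

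In case H, apply Lemma 3.3 with $q=10p+10$. Let $\mathcal E_p$ be the union of $(0,2^{-p-1})$ and the exceptional sets of all the at most $2^{8p+8}$ admissible pairs. Its measure is at most $2^{-p}$. Outside $\mathcal E_p$, replacing $Z$ by $Z_\eta$ changes each potential by at most $N2^{-q}\le2^{-p-1}$. We have $\operatorname{Im}Z_\eta\ge\eta/2$ and $|Z_\eta-Z|\le2^{2p+2}\eta$. So Theorem 2.1 applies to $Z_\eta$, with $p$ replaced by $\operatorname{poly}(p)$. ∎

It remains to justify the eigenvalue count. The matrix in (2.12) may be nearly singular, so rounding can change its inertia. The computed integer is nevertheless the exact count for a nearby operator.

**Lemma 3.4.** *In case B, let $Z>0$ lie outside $(2\pi/L)\mathbb Z$, and suppose that $\|\widetilde M-M_0(\lambda)\|\le\eta\le1/4$. Then $\mathcal N(Z)=n_+(\widetilde T-\lambda)$ for a compact self-adjoint operator $\widetilde T$ with $\|\widetilde T-T_n\|\le8\eta$.*

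*Proof.* Define $\widetilde A$ by $\widetilde A^{-1}=A^{-1}+\widetilde M-M_0$. The eigenvalues of $A^{-1}$ have modulus at least $1/2$. So $\widetilde A$ exists, has the same inertia as $A$, and satisfies $\|\widetilde A\|\le4$ and $\|\widetilde A-A\|\le8\eta$. Put $\widetilde T=T_0+U\widetilde AU^*$. Block elimination in the two possible orders shows that

$$\begin{pmatrix}T_0-\lambda&U\\U^*&-\widetilde A^{-1}\end{pmatrix}$$

is congruent, by bounded invertible operators, both to $(\widetilde T-\lambda)\oplus(-\widetilde A^{-1})$ and to $(T_0-\lambda)\oplus(-A^{-1}-\widetilde M)$. Congruence preserves the maximal dimension of a positive subspace. Therefore

$$n_+(\widetilde T-\lambda)+n_-(A)=n_+(T_0-\lambda)+n_-(A^{-1}+\widetilde M).$$

Finally, $n_+(T_0-\lambda)=\#\{m\in\mathbb Z:2\pi|m|/L<Z\}=2\lfloor ZL/2\pi\rfloor+1$. ∎

*Proof of Theorem 2.3.* Take $k+1$ bump functions of diameter $c/k$ with disjoint supports along one side of $\Gamma$. The min-max principle gives $\sigma_k\le Ck$, so $\mu_k\ge c/k$. It therefore suffices to find $\mu_k$ within $O(\eta)$, where $\eta$ is a power of two comparable to $c2^{-p}k^{-2}$ and $c$ is small. Choose $n=O(p+\log k)$ with $\|T-T_n\|\le\eta$.

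Let $\lambda_0\in[\eta,1]$ be a multiple of $\eta$, and put $Z_0=1/\lambda_0-1$. Choose $Z\in\{Z_0+\eta,Z_0+2\eta\}$ at distance at least $\eta/4$ from $(2\pi/L)\mathbb Z$. Then $|\lambda-\lambda_0|\le2\eta$. By (2.6) and Lemma 2.2, we compute $\widetilde M$ within $\eta$, and then the integer (2.12), in $\operatorname{poly}(p+\log k)$ operations. Lemma 3.4 and the min-max principle give

$$\mathcal N(Z)\ge k+1\ \Longrightarrow\ \mu_k>\lambda_0-11\eta,\qquad\mathcal N(Z)\le k\ \Longrightarrow\ \mu_k\le\lambda_0+11\eta .$$

Starting from $0<\mu_k\le1$, a binary search with $O(\log(1/\eta))$ tests locates $\mu_k$ within $O(\eta)$. ∎

## 4 Examples

The examples below show the scope of the theorems. We report no numerical experiments.

**Example 1.** Let $\Omega$ be a Lipschitz polygon with rational vertices, possibly with holes and reentrant corners. Its arclength parametrization satisfies (G3). With $\Gamma=\partial\Omega$, Theorem 2.3 computes the $k$-th Steklov eigenvalue. With $\Gamma$ a horizontal top side, it computes the $k$-th sloshing eigenvalue. The matrices in (2.12) have order $O((p+\log k)^2)$, and one matrix $A$ serves for all indices up to $k$.

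**Example 2.** Remove from the half-plane finitely many disjoint closed discs with rational centers and radii. Each disc may be submerged or may cut the line $y=0$ transversally. Let $\Gamma$ be the remaining part of that line. Then $G_Z$ is the water-wave source potential in the presence of these rigid cylinders, with all multiple reflections included, and Theorems 2.1 and 2.2 apply.

Radiation problems have the same form. The finite-energy harmonic function with $(\partial_\nu-Z1_\Gamma)u=f$ is

$$u(\boldsymbol r)=Sf(\boldsymbol r)-\langle(T-\lambda)^{-1}(Sf|_\Gamma),g_{\boldsymbol r}\rangle .$$

For $f$ of size $p$ and $Z$ as in Theorem 2.1, the proof of Lemma 3.1 evaluates it to $p$ bits at a $p$-admissible point in $\operatorname{poly}(p)$ operations.

**Example 3.** In three dimensions there is an arithmetic obstacle. The sloshing eigenvalues of the unit cube are $\omega\tanh\omega$, where $\omega=\pi\sqrt{l^2+m^2}$ and $l,m\ge0$ are integers. An analogue of Theorem 2.3 for this one domain would count the lattice points in a disc of radius $R$ exactly, in time polynomial in $\log R$. We know of no such algorithm.

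## 5 Conclusion

In this paper, we have shown that the boundary solution operator of a piecewise analytic planar Lipschitz domain, bounded or flat at infinity, equals the flat one plus a correction of rank $O(p^2)$, up to an error $2^{-p}$. For a fixed geometry computable in polynomial time, this gives Green's function summation at a cost linear in $N$ and polylogarithmic in the impedance, either with a small loss or outside a small set of real frequencies. For bounded domains it gives the $k$-th Steklov or sloshing eigenvalue at a cost polylogarithmic in $k$.

We have not optimized the polynomials or tracked their dependence on narrow gaps and small angles. That dependence, an explicit description of the exceptional frequencies in case H, and an efficient implementation remain open.

## Appendix A. Proof of Theorem 2.4

We use coordinates $\zeta=s+\mathrm it$. The proof rests on a reflection estimate whose constant does not depend on the scale.

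**Lemma A.1.** *Let $b\in\{0,1\}$. Let $v\in H^1(\Box^+(s_0,a))$ be harmonic and satisfy $v_t=bv$ weakly on the base $t=0$. Put $e^2=\int|\nabla v|^2+\int_{t=0}|v|^2$. Then $v$ extends harmonically to $\Box(s_0,a)$, and*

$$\sup_{\Box(s_0,a/2)}|v|\le C(1+a^{-1/2})\,e. \tag{A.1}$$

*If $b=1$ and $a\ge1$, then also $|v(s_0,0)|\le Ce/a$.*

*Proof.* The function $v$ is smooth up to the open base. The harmonic function $w=v_t-bv$ vanishes there, so it extends to the square by odd reflection. Solve $v_t-bv=w$ along vertical lines, starting from $t=a/2$. The solution is real analytic on the square and agrees with $v$ on the upper half, so it is harmonic. The oddness of $w$ gives

$$v(s,-t)=v(s,t)-2b\int_0^te^{-b(t-\tau)}v(s,\tau)\,d\tau,\qquad0<t<a .$$

By Young's inequality, and then by integration along vertical lines,

$$\|v\|_{L^2(\Box)}\le4\|v\|_{L^2(\Box^+)}\le C(a+a^{1/2})e.$$

The mean value property gives (A.1). If $b=1$, then $v(s_0,0)=v_t(s_0,0)$, and the interior gradient estimate gives the last claim. ∎

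*Proof of Theorem 2.4.* The mesh has $O(n)$ intervals, so $\operatorname{rank}P_n=O(n^2)$. Let $f\in L^2(X)$ with $\|f\|=1$, and put $u=Sf$ and $u_0=S_0f$. Both have energy at most one.

Take a point $\gamma(s_0)\in\Gamma\setminus V$ and let $a=c_0\rho_V(\gamma(s_0))$. The Dirichlet integral is conformally invariant, and the boundary measure is $ds$ in both problems. Hence $u\circ\gamma$ and $u_0$ are harmonic in $\Box^+(s_0,a)$ and satisfy the *same* boundary condition

$$(-\partial_t+1)(u\circ\gamma)=f=(-\partial_t+1)u_0\qquad\text{on }t=0 .$$

Their difference $v$ therefore satisfies the hypotheses of Lemma A.1 with $b=1$ and $e\le2$, however rough $f$ may be. Its trace is $Kf$. We estimate $(I-P_n)Kf$ on three sets.

First, let $J$ be a mesh interval with center $s_0$. Then $J$ lies within $a/4$ of $s_0$, and $|J|\le\min(a,2^n)$. By (A.1), the Taylor polynomial of degree $n$ of $v(\cdot,0)$ has an $L^2(J)$ error of at most

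$$C|J|^{1/2}(1+a^{-1/2})2^{-n}\le C2^{-n/2}.$$

The $O(n)$ intervals together contribute at most $Cn^{1/2}2^{-n/2}$.

Second, the uncovered set near $V$ has measure $O(2^{-n})$. The traces of $u$ and $u_0$ are bounded in $L^4$ on a fixed neighborhood of this set. By Hölder's inequality, it contributes at most $C2^{-n/4}$.

Third, in case H the remaining uncovered set lies in $|s|\ge c2^n$. There the last claim of Lemma A.1 gives $|Kf(s)|\le C/|s|$, so it contributes at most $C2^{-n/2}$.

Thus $\|(I-P_n)K\|\le C2^{-n/4}$. Since $K$ is self-adjoint and

$$K-P_nKP_n=(I-P_n)K+P_nK(I-P_n),$$

the estimate (2.7) follows. ∎

## Appendix B. Proof of Lemma 2.1

*Proof.* By linearity, and after increasing $p$, we may assume that $f$ is real and $\|f\|\le1$. Put $u=Sf$, so that $E(u)\le C$. Let $\Sigma\subset\partial\Omega$ consist of $V$ and the breakpoints of $f$. The trace and Friedrichs inequalities give, for $v\in\mathcal H$ and $R\ge1$,

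$$\|v\|_{L^2(\partial\Omega)}+\|v\|_{L^4(\partial\Omega)}+R^{-1}\|v\|_{L^2(\Omega\cap\{|\boldsymbol r|<R\})}\le CE(v)^{1/2}. \tag{B.1}$$

*Step 1: continuation away from $\Sigma$.* Let $\boldsymbol r\in\overline\Omega$ with $2^{-n}\le\rho_\Sigma(\boldsymbol r)\le C2^n$, and consider the disc of radius $c\rho_\Sigma(\boldsymbol r)$ about $\boldsymbol r$. We claim that $u$ extends from the part of this disc in $\Omega$ to a harmonic function on the whole disc, bounded by $2^{\operatorname{poly}(n+q)}$.

If the doubled disc lies in $\Omega$, this follows from (B.1) and the mean value property. Otherwise, for small $c$, the disc lies in $\gamma(\Box(s_0,a/2))$, where $\gamma(s_0)$ is a nearest boundary point and $a=c_0\rho_\Sigma(\gamma(s_0))$. On the base of this chart, $f$ is a single polynomial $w$, and the boundary condition is $(-\partial_t+b)(u\circ\gamma)=w$ with $b\in\{0,1\}$. A particular solution is $\operatorname{Re}F$, where

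$$F=\sum_{l\le q}\mathrm i^lw^{(l)}\quad\text{if }b=1,\qquad F=\mathrm i\int w\quad\text{if }b=0.$$

It is bounded by $2^{\operatorname{poly}(n+q)}$ on the chart, together with its gradient. Lemma A.1, applied to $u\circ\gamma-\operatorname{Re}F$, proves the claim.

*Step 2: decay near $\Sigma$ and at infinity.* We use Widman's hole-filling argument [24]. Near a point of $\Sigma$, flatten the boundary by a bi-Lipschitz map. Let $\Omega_\delta$ correspond to the half-disc of radius $\delta$, and put $e(\delta)=\int_{\Omega_\delta}|\nabla u|^2$.

The Neumann datum $f-1_\Gamma u$ is bounded in $L^2$. Test the equation with $\chi(u-\bar u)$, where $\chi$ cuts off between $\Omega_\delta$ and $\Omega_{2\delta}$, and $\bar u$ is the mean over $\Omega_{2\delta}\setminus\Omega_\delta$. The Poincaré and trace inequalities give

$$e(\delta)\le C\big(e(2\delta)-e(\delta)\big)+C\delta^{1/2}.$$

By iteration, there is $\alpha>0$ such that

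$$e(\delta)+\delta^{-2}\inf_{a\in\mathbb R}\|u-a\|^2_{L^2(\Omega_\delta)}\le C\delta^\alpha. \tag{B.2}$$

In case H, let $\tilde e(R)$ be the part of $E(u)$ in $|\boldsymbol r|>R$, where $R\ge C2^q$. Friedrichs' inequality on a half-annulus gives

$$R^{-2}\|u\|^2_{L^2(R<|\boldsymbol r|<2R)}\le C\big(\tilde e(R)-\tilde e(2R)\big).$$

Test the equation with $\chi u$, where $\chi$ rises from $0$ to $1$ across this half-annulus. This gives $\tilde e(2R)\le C(\tilde e(R)-\tilde e(2R))$. After decreasing $\alpha$, we obtain

$$\tilde e(R)+R^{-2}\|u\|^2_{L^2(R<|\boldsymbol r|<2R)}\le C(2^q/R)^\alpha. \tag{B.3}$$

*Step 3: a trial space of polynomial dimension.* Let $\theta_{l,\boldsymbol v}$, $\boldsymbol v\in2^{-l}\mathbb Z^2$, be the bilinear hat functions of the grid of width $2^{-l}$. For a large constant $\kappa_1$, let $\chi_l$ be the sum of those with $\rho_\Sigma(\boldsymbol v)\le\kappa_12^{-l}$. Then

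$$\chi_{-n}=\chi_n+\sum_{l=-n}^{n-1}\sum_{\boldsymbol v}(\chi_l-\chi_{l+1})\,\theta_{l,\boldsymbol v}.$$

This writes $\chi_{-n}$ as a sum of $O(nq)$ continuous functions $\psi$ that are piecewise polynomial on dyadic squares. They are of two kinds.

A hat function in $\chi_n$ is supported within $C2^{-n}$ of $\Sigma$. By (B.2), there is a constant $w_\psi$ with $E(\psi(u-w_\psi))\le C2^{-\alpha n}$.

The support of $(\chi_l-\chi_{l+1})\theta_{l,\boldsymbol v}$ has diameter at most $3\cdot2^{-l}$, and $\rho_\Sigma\ge(\kappa_1-2)2^{-l-1}$ on it. If this support meets $\overline\Omega$, it lies in a disc from Step 1 with the radius halved. The Taylor polynomial $w_\psi$ of degree $m$ then gives $E(\psi(u-w_\psi))\le2^{\operatorname{poly}(n+q)-m}$.

Finally, $(1-\chi_{-n})u$ vanishes in case B for large $n$. In case H its energy is at most $C2^{\alpha(q-n)}$, by (B.3).

Let $\epsilon=2^{-C(p+q)}$. Choose first $n=O(p+q)$ and then $m=\operatorname{poly}(p+q)$ so that $E(u-\sum\psi w_\psi)\le\epsilon$. Let $\phi_1,\phi_2,\dots$ be the products of the $\psi$ with the monomials of degree at most $m$. There are polynomially many, and $\sum\psi w_\psi=\sum x_i^*\phi_i$ with $|\boldsymbol x^*|\le X_*=2^{\operatorname{poly}(p+q)}$.

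*Step 4: computation.* Put $u_{\boldsymbol x}=\sum x_i\phi_i$ and $\tau=\epsilon/X_*^2$. Minimize

$$E(u_{\boldsymbol x})-2\int_{\partial\Omega}fu_{\boldsymbol x}\,ds+\tau|\boldsymbol x|^2=E(u-u_{\boldsymbol x})-E(u)+\tau|\boldsymbol x|^2 .$$

Comparison with $\boldsymbol x^*$ shows that the minimizer satisfies $E(u-u_{\boldsymbol x})\le2\epsilon$. The matrix of the resulting linear system has its eigenvalues between $\tau$ and $2^{\operatorname{poly}(p+q)}$. Its entries and right side are therefore needed only to polynomially many bits.

These are integrals, over $\Omega$ or along $\partial\Omega$, of functions that are polynomial on dyadic squares, possibly multiplied by a piecewise polynomial in $s$. By (G3), we can replace the bounded sides by continuous piecewise polynomial curves with rational coefficients, within $2^{-\operatorname{poly}(p+q)}$ in the piecewise $C^1$ norm. The $\phi_i$ are Lipschitz with constants $2^{\operatorname{poly}(p+q)}$, so a sufficiently accurate replacement changes the integrals negligibly. By Green's formula, each integral is then a sum of integrals of polynomials between the points where the curves cross grid lines. These points are real roots of rational polynomials of polynomial size, which can be approximated in polynomial time.

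By Step 1, (B.1) and (B.3), the trace $u|_\Gamma$ is within $2^{-p-1}$ of its projection onto the piecewise polynomials of degree $\operatorname{poly}(p+q)$ on $\mathcal M(\Sigma,n)$. We compute the same projection of $u_{\boldsymbol x}|_\Gamma$ by the integration just described. Likewise, $u(\boldsymbol r)$ is the mean of $u$ over the disc of radius $2^{-q-1}$ about $\boldsymbol r$, and we compute the mean of $u_{\boldsymbol x}$ over that disc. By (B.1), both results are accurate to $2^{-p}$. ∎
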